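# FRÉCHET NORMALS IN SEPARABLE BANACH SPACES: A SEPARABLE DUAL OR A COMPACT BALL

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Borwein and Strojwas [**3**] proved that in a reflexive space the Clarke normal cone to any closed set is generated by exact Fréchet normals. After the smooth variational principle of Borwein and Preiss [**2**], this formula and its calculus were extended to Asplund spaces by Fabian [**8**] and by Mordukhovich and Shao [**12**]. If all closed sets are admitted, no larger class of spaces is possible; see Fabian and Mordukhovich [**9**].

A second course is also begun in [**3**, Theorems 3.4 and 4.1]: ask less of the space and more of the set. Convex analysis is encouraging here, since the theorems of Bishop and Phelps [**1**] and of Brøndsted and Rockafellar [**4**] hold in every Banach space. Moreover, the usual counterexamples outside Asplund spaces come from the negative of a norm, which is not weakly lower semicontinuous. One may therefore hope for a Fréchet calculus in $L_1$, $C[0,1]$ or $L_\infty$ for sets that are closed in a suitable weaker topology.

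We determine when this is possible in separable spaces. Let $E$ be a separable Banach space, and let $\tau$ be any Hausdorff locally convex topology, coarser than the norm topology, in which the unit ball is closed. Our main result, Theorem 4.1, is the following.

*The Fréchet normal formula holds for all $\tau$-closed sets if and only if $E^*$ is separable or the unit ball of $E$ is $\tau$-compact.*

The same alternative governs the fuzzy sum rule, and even the existence of a single subgradient. That compactness suffices is the easier half, and we prove it to make the statement complete. Our contribution is the converse: in every other case there is a proper $\tau$-lower semicontinuous function with no Fréchet subgradient at any point.

Thus no such topology restores the theory on $L_1[0,1]$ or $C[0,1]$. For the weak topology separability is not needed: an arbitrary Banach space is Asplund as soon as the normal formula holds for its weakly closed subsets. For general topologies the equivalence of all the conditions in Theorem 4.1 does need separability, as Example 4.2 shows.

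The distinction drawn in [**3**] between exact normals and $\epsilon$-normals is essential here. We prove that in every Banach space a weakly lower semicontinuous function has $\epsilon$-subgradients on a dense subset of its domain. If the function is also Lipschitz, these determine its Clarke derivative. On $\ell_1$ such a function can nevertheless have no exact subgradient.

Section 2 treats compact balls by an iteration of Borwein–Preiss type; its convex ancestor is Phelps's theorem on weak* support points [**13**]. Section 3 contains the main construction. Its preparatory lemma borrows from Stegall's treatment of nonseparable duals [**14**] and from James's triangular systems [**10**]. The characterizations are in Section 4, and $\epsilon$-subgradients in Section 5.

**1. Preliminaries.** Throughout, $E$ is a real Banach space, and $B$ and $B^*$ are the closed unit balls of $E$ and $E^*$. Functions take values in $(-\infty,+\infty]$ and are *proper* if they are finite somewhere. We write lsc for lower semicontinuous, $d_C$ for the distance to $C$, and $\iota_C$ for the function equal to $0$ on $C$ and to $+\infty$ elsewhere. Recall that $E$ is *Asplund* if and only if each of its separable subspaces has a separable dual.

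*Definition* 1.1. A Hausdorff locally convex topology $\tau$ on $E$ is *admissible* if it is coarser than the norm topology and $B$ is $\tau$-closed. We denote by $F\subset E^*$ the space of $\tau$-continuous linear functionals.

By the bipolar theorem,

$$\|x\|=\sup\{q(x)\mid q\in F\cap B^*\},\quad\text{and}\quad F\cap B^*\text{ is weak* dense in }B^*. \tag{1.1}$$

The norm and weak topologies are admissible. So are the weak* and Mackey topologies of a dual space, pointwise convergence on $C[0,1]$, and the $L_2$-norm topology on $L_\infty[0,1]$.

*Definition* 1.2. Let $f(x)$ be finite and $\epsilon\ge0$. The set $\partial_\epsilon f(x)$ of *Fréchet $\epsilon$-subgradients* consists of those $p\in E^*$ for which

$$\liminf_{h\to0}\ \|h\|^{-1}\big(f(x+h)-f(x)-p(h)\big)\ge-\epsilon .$$

The elements of $\partial f(x):=\partial_0f(x)$ are the *Fréchet subgradients*. Those of $FN_C(x):=\partial\iota_C(x)$ are the *Fréchet normals* to $C$ at $x$.

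The *Clarke tangent cone* $T_C(x)$ is the set of $v$ such that $t^{-1}d_C(x'+tv)\to0$ as $x'\to x$ in $C$ and $t\downarrow0$. It is a closed convex cone, and its polar $N_C(x)$ is the *Clarke normal cone* [**5**]. Let $L_C(x)$ be the set of weak* limits of sequences $p_n\in FN_C(x_n)$ with $x_n\to x$ in $C$.

We consider four properties of an admissible topology $\tau$.

1) *The normal formula.* For each $\tau$-closed set $C$ and each $x\in C$, the cone $N_C(x)$ is the weak* closed convex hull of $L_C(x)$. Equivalently,

$$T_C(x)=\{v\mid p(v)\le0\text{ for all }p\in L_C(x)\}. \tag{1.2}$$

2) *The fuzzy sum rule.* Suppose $f$ and $g$ are $\tau$-lsc, $g$ is Lipschitz, and $f+g$ has a finite local minimum at $x$. Then for each $\epsilon>0$ there are $x_1,x_2\in x+\epsilon B$, $p_1\in\partial f(x_1)$ and $p_2\in\partial g(x_2)$ with $|f(x_1)-f(x)|\le\epsilon$ and $\|p_1+p_2\|\le\epsilon$.

3) *Density.* Each proper $\tau$-lsc function has Fréchet subgradients on a norm dense subset of its domain.

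4) *Existence.* Each proper $\tau$-lsc function which is bounded below has a Fréchet subgradient at some point.

We use Ekeland's principle [**6**] in the following form. If $f$ is lsc and bounded below on a closed ball $K$, $x_0\in K$, $f(x_0)\le\inf_Kf+\eta<\infty$ and $k>0$, then there is $x\in K$ with $\|x-x_0\|\le\eta/k$ which minimizes $f+k\|\cdot-x\|$ on $K$.

PROPOSITION 1.1. *Property* 2) *implies* 3), *and* 3) *implies* 4).

*Proof.* If $f(x_0)$ is finite, then $f$ is bounded below on a ball about $x_0$. For large $k$, Ekeland's principle gives a point $x$ close to $x_0$ at which $f+k\|\cdot-x\|$ has a local minimum. The norm is $\tau$-lsc, so 2) applies. The second implication is clear.

THEOREM 1.1 (Fabian, Mordukhovich and Shao). *If $E$ is Asplund, then* 1) *and* 2) *hold for the norm topology, and hence for every admissible topology.*

See [**8**], [**12**], or [**11**, Theorems 2.33 and 3.57].

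**2. Topologies with a compact ball.** In this section $\tau$ is admissible and $B$ is $\tau$-compact. The next two lemmas share the following data. The function $f$ is $\tau$-lsc and finite somewhere on a closed ball $K$. The function $g$ is finite and is the supremum of a family $\mathcal A$ of $\tau$-continuous affine functions, whose linear parts lie in a bounded convex set $P\subset E^*$. The point $\bar x$ minimizes $f+g$ on $K$.

LEMMA 1. *For each $\eta>0$ there is a $\tau$-continuous $C^1$ function $\varphi$ with $\varphi'(E)\subset P$ and*

$$(f+\varphi)(\bar x)<(f+\varphi)(y)+\eta\quad\text{for all }y\in K. \tag{2.1}$$

*Proof.* Put $\mu:=(f+g)(\bar x)$. The $\tau$-open sets $\{f+a>\mu-\eta/2\}$, $a\in\mathcal A$, cover $K$. Let $a_1,\dots,a_n$ give a finite subcover, and set

$$\varphi:=\lambda^{-1}\log\Big(n^{-1}\sum_{i=1}^ne^{\lambda a_i}\Big),$$

where $\lambda>0$ and $\lambda^{-1}\log n<\eta/2$. Then $\max_i a_i-\eta/2\le\varphi\le g$, which yields (2.1). Each $\varphi'(y)$ is a convex combination of the linear parts of the $a_i$.

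When (2.1) holds we call $\bar x$ an *$\eta$-minimizer* of $f+\varphi$.

LEMMA 2. *If $\bar x$ is interior to $K$, then for each $\epsilon>0$ there are $x\in\bar x+\epsilon B$ and $p\in\partial f(x)$ with $f(x)\le f(\bar x)+\epsilon$ and $-p\in P+\epsilon B^*$.*

*Proof.* Take a small $\delta>0$, and put $\delta_n:=2^{-n}\delta$ and $x_0:=\bar x$. By Lemma 1, $x_0$ is a $\delta_1^2$-minimizer of some $f_1:=f+\varphi_0$ with $\varphi_0'(E)\subset P$.

Suppose that $x_{n-1}$ is a $\delta_n^2$-minimizer of a $\tau$-lsc function $f_n$. By compactness, $f_n+\delta_n\|\cdot-x_{n-1}\|$ attains its minimum on $K$ at some $x_n$, and necessarily $\|x_n-x_{n-1}\|<\delta_n$. By (1.1) and Lemma 1, $x_n$ is a $\delta_{n+1}^2$-minimizer of some $f_{n+1}:=f_n+\varphi_n$ with $\varphi_n'(E)\subset\delta_nB^*$.

Adding constants, we may assume $\varphi_n(\bar x)=0$ for all $n$. Then $\varphi:=\sum_{n\ge0}\varphi_n$ converges uniformly on bounded sets, is $C^1$, and satisfies $\varphi'(E)\subset P+\delta B^*$. The points $x_n$ converge in norm to some $x\in\bar x+\delta B$. By lower semicontinuity, $x$ minimizes $f+\varphi$ on $K$. In particular $f(x)\le f(\bar x)+\delta(\delta+\sup_{q\in P}\|q\|)$. For small $\delta$, the point $x$ and the functional $p:=-\varphi'(x)$ are as required.

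THEOREM 2.1. *If $E$ is separable, $\tau$ is admissible and $B$ is $\tau$-compact, then* 1) *and* 2) *hold.*

*Proof.* We apply Lemma 2 in $E\times E$ and in $E\times\mathbf R$, with the maximum norm and the product topology.

For 2), let $k$ be a Lipschitz constant of $g$. Then $(x,x)$ is a local minimizer of

$$[f(y_1)+g(y_2)]+k\|y_1-y_2\|.$$

Apply Lemma 2 with $P=\{(q,-q)\mid q\in kB^*\}$ and a small $\delta$ in place of $\epsilon$. We obtain $x_1,x_2\in x+\delta B$, $p_1\in\partial f(x_1)$ and $p_2\in\partial g(x_2)$ with

$$\|p_1+p_2\|\le\delta,\qquad f(x_1)+g(x_2)\le f(x)+g(x)+\delta .$$

Since $g$ is continuous and $f$ is lsc, 2) follows.

For 1), first let $v\in T_C(x)$ and $\epsilon>0$. For $x'\in C$ near $x$ and all small $t>0$, the set $C$ meets $x'+t(v+\epsilon B)$. Hence $p(v)\le\epsilon\|p\|$ for $p\in FN_C(x')$. Weak* convergent sequences are bounded, so $p(v)\le0$ for $p\in L_C(x)$.

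Now let $v\notin T_C(x)$. There are $\alpha>0$, $x_n\to x$ in $C$ and $t_n\downarrow0$ with $d_C(x_n+t_nv)\ge2\alpha t_n$. Minimize

$$[\iota_C(c)+\iota_{[0,t_n]}(t)-\alpha t]+\|x_n+tv-c\|$$

over a large ball about $(x_n,0)$. The minimum is at most $0$. So a minimizer has $t<t_n$ and $\|c-x_n\|\le t_n(\alpha+\|v\|)$.

Apply Lemma 2 with $P=\{(-q,q(v))\mid q\in B^*\}$. We get a point $(c_n,t_n')$ within $1/n$ of the minimizer, with $t'_n<t_n$, and a subgradient $(p_n,\beta_n)$ of the bracket at that point. This subgradient is within $1/n$ of $(q_n,-q_n(v))$ for some $q_n\in B^*$. Here $p_n\in FN_C(c_n)$, and $\beta_n\le-\alpha$ because $t'_n<t_n$. Thus $(p_n)$ is bounded and $\liminf p_n(v)\ge\alpha$. A weak* convergent subsequence gives $p\in L_C(x)$ with $p(v)>0$. This proves (1.2).

**3. Nowhere subdifferentiable functions.** In this section we assume:

$$E\text{ is separable},\quad E^*\text{ is not},\quad \tau\text{ is admissible},\quad B\text{ is not }\tau\text{-compact}. \tag{3.1}$$

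The first lemma expresses the nonseparability of $E^*$ and the noncompactness of $B$ by two systems of vectors, the first of which is invisible to the coordinates of the second.

LEMMA 3. *There are bounded sequences $(w_k)$ and $(z_k)$ in $E$, a sequence $(\gamma_k)$ in $B^*$ and a sequence $(e_k)$ in $F$ such that*

(i) *$\gamma_k(w_k)=1$, $\gamma_j(w_k)=0$ for $j<k$, and each $\gamma_j$ is a weak\* cluster point of $(\gamma_k)$;*

(ii) *$e_j(w_k)=0$ for all $j,k$, while $e_k(z_k)=1$ and $e_j(z_k)=0$ for $j\ne k$;*

(iii) *either $(e_k)$ is $\tau$-equicontinuous, or $\sum_ke_k$ converges pointwise on $E$ to an element of $F$.*

*Proof.* By Riesz's lemma and transfinite induction, $B^*$ has an uncountable subset with mutual distances at least $1/2$. The weak* topology of $B^*$ has a countable base. After discarding countably many points we are left with a nonempty set $\Gamma$ all of whose nonempty relatively weak* open subsets are infinite. Let $(V_k)$ list the nonempty members of a countable base of $\Gamma$, each infinitely often.

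A finite dimensional subspace of $E^*$ is within distance $1/5$ of only finitely many points of $\Gamma$, because its bounded subsets are precompact. So, given finitely many functionals, we can find $\gamma_k\in V_k$ and a vector $w_k$ annihilated by those functionals, with $\|w_k\|\le5$ and $\gamma_k(w_k)=1$.

We construct $\gamma_k,w_k,z_k$ and auxiliary functionals $s_k\in F$ by induction. At stage $k$, first choose $\gamma_k$ and $w_k$ as above, with $w_k$ annihilated by $\gamma_j$ and $s_j$ for all $j<k$. This secures (i). The functional $s_k$ will vanish on

$$Y_k:=\operatorname{span}\{w_1,\dots,w_k,z_1,\dots,z_{k-1}\},$$

so that $s_j(w_k)=0$ for all $j,k$. The choice of $s_k$ and $z_k$ depends on the case.

*Case* 1: *$B$ is not $\tau$-precompact.* There are a $\tau$-continuous seminorm $\rho$ and a sequence $(y_i)$ in $B$ with $\rho(y_i-y_{i'})\ge1$ for $i\ne i'$. Fix $\delta\in(0,1)$ with $\rho\le1/12$ on $\delta B$. The subspace $H:=\bigcap_{j<k}\ker s_j$ has finite codimension. Passing to a subsequence, we may therefore assume $d_H(y_i-y_1)<\delta$ for all $i$.

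Some $y_i-y_1$ has $\rho$-distance at least $1/3$ from $Y_k$. Otherwise two of the $y_i$ would be at $\rho$-distance less than $1$, since $\rho$-bounded subsets of $Y_k$ are $\rho$-precompact. Hence there is $z_k\in H$ with $\|z_k\|\le3$ whose $\rho$-distance from $Y_k$ is at least $1/4$. The Hahn–Banach theorem gives $s_k$ vanishing on $Y_k$, with $s_k(z_k)=1$ and $|s_k|\le4\rho$. Put $e_k:=s_k$. Then (ii) and the first alternative of (iii) hold.

*Case* 2: *$B$ is $\tau$-precompact.* The closure of $B$ in the completion of $(E,\tau)$ is compact, so $\tau$ agrees on $B$ with $\sigma(E,F)$. By (1.1), $E$ is isometrically a closed subspace of the dual $F^*$ of the normed space $F$. It is a proper subspace, since otherwise $B$ would be $\tau$-compact by Alaoglu's theorem. Fix $\zeta\in F^*$ at distance greater than $1$ from $E$, and a dense sequence $(a_i)$ in $E$.

Choose $s_k\in F\cap B^*$ vanishing on $Y_k$ and on $a_1,\dots,a_k$, with $\zeta(s_k)=1$. For all scalars $\alpha_j$ we have

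$$\Big|\sum_{j\le k}\alpha_j\Big|\le\|\zeta\|\,\Big\|\sum_{j\le k}\alpha_js_j\Big\|.$$

So Helly's theorem gives $z_k\in E$ with $\|z_k\|\le\|\zeta\|+1$ and $s_j(z_k)=1$ for $j\le k$. When the induction is complete, $s_j(z_k)=0$ for $j>k$, and $s_k\to0$ pointwise on $E$. Put $e_k:=s_k-s_{k+1}$. Then (ii) holds and $\sum_k e_k=s_1$ pointwise. This completes the proof.

Let $Z$ be the set of nonnegative sequences $\xi=(\xi_m)_{m\ge1}$ with sum $1$ and at most two nonzero terms. Call $m$ *active* in $\xi$ if $\xi_m>0$, and define its *age* by

$$b_m(\xi):=2-2\sum_{j<m}\xi_j-\xi_m\in[0,2].$$

LEMMA 4. *Let $\xi\in Z$, $\theta>0$, and let $I\subset\mathbf N$ be infinite. There is $\xi'\in Z$ with $\|\xi'-\xi\|_1\le2\theta$ such that each $m$ active in $\xi'$ either belongs to $I$, or is active in $\xi$ and satisfies $b_m(\xi')=b_m(\xi)+\theta$.*

*Proof.* Let $u_m$ be the unit sequences. Write $\xi=(1-a)u_{m_0}+au_{m_1}$ with $0\le a<1$ and $m_0<m_1$, choosing $m_1\in I$ if $a=0$. Continue with $m_1<m_2<\cdots$, where $m_i\in I$ for $i\ge2$. Let $\pi:[0,\infty)\to Z$ be the path with $\pi(i)=u_{m_i}$ which is affine between consecutive integers. Its speed in $\ell_1$ is $2$. Whenever $m_i$ is active in $\pi(s)$, its age is $s-i+1$. Take $\xi':=\pi(a+\theta)$.

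We shall place in $E$ a sequence of rapidly shrinking copies of $Z$. Each copy selects at most two $\tau$-continuous functionals. Moving all copies from the $n$th onward will cost a displacement of order $4^{-n}t$, and will allow a decrease of order $2^{-n}t$ in the function. No linear functional can account for this for every $n$.

THEOREM 3.1. *Under* (3.1) *there is a proper $\tau$-lsc function $f$ on $E$, bounded below, with no Fréchet subgradient at any point.*

*Proof.* Take the sequences of Lemma 3, and let $M\ge1$ bound all $\|w_k\|$ and $\|z_k\|$. Relabel the pairs $(z_k,e_k)$ as $(z_{l,m},e_{l,m})$, $l,m\ge1$. Define

$$\xi^l(x):=(8^le_{l,m}(x))_{m\ge1},\qquad D:=\{x\in E\mid\xi^l(x)\in Z\text{ for all }l\}.$$

The set $D$ contains $\sum_l8^{-l}z_{l,1}$.

We check that $D$ is $\tau$-closed. Let a net $(x_\alpha)$ in $D$ converge to $x$. Each $\xi^l(x)$ is nonnegative, has at most two nonzero terms, and has sum at most $1$. In the first alternative of (iii), $\xi^l(x_\alpha)-\xi^l(x)$ tends to $0$ uniformly in $m$ and has at most four nonzero terms. So $\xi^l(x)$ has sum $1$. In the second alternative, the $\tau$-continuous functional $\sum e_{l,m}$ equals $\sum_l8^{-l}$ on $D$, and hence at $x$; the order of summation is immaterial because the terms are nonnegative. Again every $\xi^l(x)$ has sum $1$.

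Put $\nu(x):=\sup_k\gamma_k(x)$, and let $d$ metrize the weak* topology of $B^*$. By (1.1), for each $l$ there is a sequence $(q_{l,m})_m$ in $F\cap B^*$ such that

(a) every $q_{l,m}$ is within $d$-distance $1/l$ of some $\gamma_k$;

(b) every $\gamma_k$ is a weak* cluster point of $(q_{l,m})_m$.

For $x\in D$ define

$$G_l(x):=\max\{-q_{l,m}(x)-2^{-l}b_m(\xi^l(x))\mid m\text{ active in }\xi^l(x)\},$$

$$g_n(x):=\sup_{l\ge n}G_l(x),\qquad f(x):=\sum_{n\ge1}2^{-n}\max\{g_n(x),-n\},$$

and put $f:=+\infty$ off $D$. Evaluation at $x$ is uniformly continuous on $(B^*,d)$. So (a) gives $\limsup_l\sup_mq_{l,m}(x)\le\nu(x)$, and therefore

$$-\|x\|\le-\nu(x)\le g_n(x)\le\|x\|\qquad(x\in D). \tag{3.2}$$

An index active in $\xi^l(x)$ remains active on a $\tau$-neighbourhood of $x$ in $D$, and each expression under the maximum defining $G_l$ is $\tau$-continuous. Thus $G_l$ and $g_n$ are $\tau$-lsc on $D$. Now $f+2$ is the sum of the nonnegative $\tau$-lsc functions $2^{-n}(\max\{g_n,-n\}+n)$. Hence $f$ is $\tau$-lsc on $E$, finite on $D$, and at least $-2$.

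Suppose that $p\in\partial f(x)$ for some $x\in D$. Fix $n>\|x\|+1$ so large that

$$\kappa:=8M^24^{-n}\le1/4.$$

Let $\epsilon>0$, and choose $t\in(0,1/(3M))$ such that

$$f(x')\ge f(x)+p(x'-x)-\epsilon t\quad\text{whenever }\|x'-x\|\le3Mt. \tag{3.3}$$

By (i), infinitely many $k$ satisfy $\gamma_k(x)>\nu(x)-t/4$. Since $(w_k)$ is bounded, we can choose two of them, $j<k$, such that $w:=w_j-w_k$ satisfies the finitely many conditions

$$|p(w)|\le\epsilon,\qquad|q_{l,m}(w)|\le\epsilon\quad\text{for }l<n\text{ and }m\text{ active in }\xi^l(x). \tag{3.4}$$

We have $\|w\|\le2M$ and $\gamma_j(w)=1$, so $\gamma_j(x+tw)>\nu(x)+3t/4$. By (b), each of the sets

$$I_l:=\{m\mid q_{l,m}(x+tw)>\nu(x)+3t/4\}$$

is infinite.

For $l\ge n$, let $\eta^l\in Z$ be given by Lemma 4, applied to $\xi^l(x)$, $I_l$ and $\theta_l:=2^l(2M+1)t$. Put

$$y:=\sum_{l\ge n}8^{-l}\sum_m\big(\eta^l_m-\xi^l_m(x)\big)z_{l,m},\qquad x':=x+tw+y.$$

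Then

$$\|y\|\le2M(2M+1)t\sum_{l\ge n}4^{-l}\le\kappa t, \tag{3.5}$$

so $\|x'-x\|\le3Mt<1$. By (ii), $\xi^l(x')=\xi^l(x)$ for $l<n$, and $\xi^l(x')=\eta^l$ for $l\ge n$. In particular $x'\in D$.

For $l<n$ the active indices and their ages have not changed. Thus (3.4) and (3.5) give

$$G_l(x')\le G_l(x)+(\epsilon+\kappa)t .$$

Now let $l\ge n$, and let $m$ be active in $\eta^l$. If $m\in I_l$, its term in $G_l(x')$ is at most

$$-\nu(x)-3t/4+\kappa t\le-\nu(x)-t/2 .$$

Otherwise $m$ was active in $\xi^l(x)$ and its age has grown by $\theta_l$. Its term is then at most

$$G_l(x)+2Mt+\kappa t-(2M+1)t\le G_l(x)-t/2 .$$

Together with (3.2), these estimates show that

$$g_i(x')\le g_i(x)-t/2\quad(i\ge n),\qquad g_i(x')\le g_i(x)+(\epsilon+\kappa)t\quad(i<n).$$

Both $\|x\|$ and $\|x'\|$ are less than $n$. By (3.2), for $i\ge n$ the truncation at $-i$ has no effect at either point. Summing, we obtain

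$$f(x')\le f(x)+(\epsilon+\kappa)t-2^{-n}t. \tag{3.6}$$

On the other hand, (3.4) and (3.5) give $p(x'-x)\ge-(\epsilon+\|p\|\kappa)t$. Comparing (3.3) with (3.6), we find $2^{-n}\le3\epsilon+(1+\|p\|)\kappa$. As $\epsilon$ was arbitrary,

$$2^{-n}\le8M^2(1+\|p\|)\,4^{-n}.$$

This holds for all large $n$, which is impossible.

COROLLARY 3.1. *Under* (3.1) *there are a $\tau$-closed set $C$, a point $x\in C$ and a vector $v\notin T_C(x)$ such that $p(v)=0$ for every Fréchet normal $p$ at every point of $C$.*

*Proof.* Let $E_0$ be the kernel of a nonzero element of $F$. Then $E=E_0\times\mathbf R$, both for the norm topology and for $\tau$. The space $E_0$ again satisfies (3.1). Indeed its dual is nonseparable, and if its ball were compact, then $B$ would be a closed subset of a compact product. Take $f$ on $E_0$ from Theorem 3.1. Let $C$ be its epigraph and $v:=(0,-1)$.

A Fréchet normal to $C$ at $(y,r)$ has the form $(q,-\lambda)$ with $\lambda\ge0$. Suppose $\lambda>0$, say $\lambda=1$. Then $r=f(y)$. Since $q\notin\partial f(y)$, there are $\epsilon>0$ and arbitrarily small $h\ne0$ with

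$$(y+h,\ r+q(h)-\epsilon\|h\|)\in C.$$

This contradicts normality. Thus $\lambda=0$, and the normal vanishes at $v$.

By Ekeland's principle, some function $f+k\|\cdot-y\|$ has a local minimum at $y$. Then $v\notin T_C(y,f(y))$.

**4. Characterizations.** We can now prove the main theorem.

THEOREM 4.1. *Let $\tau$ be an admissible topology on a separable Banach space $E$. The following are equivalent.*

1) *The normal formula holds for all $\tau$-closed sets.*

2) *The fuzzy sum rule holds for two $\tau$-lsc functions, one of them Lipschitz.*

3) *Every proper $\tau$-lsc function has Fréchet subgradients on a norm dense subset of its domain.*

4) *Every proper $\tau$-lsc function which is bounded below has a Fréchet subgradient somewhere.*

5) *$E^*$ is separable or $B$ is $\tau$-compact.*

*Proof.* By Theorems 1.1 and 2.1, 5) implies 1) and 2). Proposition 1.1 leads from 2) to 3) and 4). If 5) fails, then 4) fails by Theorem 3.1, and 1) fails by Corollary 3.1 and (1.2).

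COROLLARY 4.1. *On $L_1[0,1]$ and on $C[0,1]$, each of* 1)–4) *fails for every admissible topology.*

*Proof.* Both duals are nonseparable. The first unit ball has no extreme points and the second has only two. By the Krein–Milman theorem, neither is $\tau$-compact.

The negative conclusions pass to larger spaces.

PROPOSITION 4.1. *Let $\tau$ be admissible on an arbitrary Banach space $E$. If some $\tau$-closed subspace $E_1$ satisfies* (3.1), *then each of* 1)–4) *fails on $E$.*

*Proof.* Extend the function of Theorem 3.1 by $+\infty$ outside $E_1$, and regard the set of Corollary 3.1 as a subset of $E$. Fréchet subgradients and normals in $E$ restrict to Fréchet subgradients and normals in $E_1$. Also $v\notin T_C(x)$ remains true, since $d_C$ is unchanged on $E_1$. So 1) and 4) fail, and with them 2) and 3).

THEOREM 4.2. *For the weak topology of an arbitrary Banach space $E$, each of* 1)–4) *holds if and only if $E$ is Asplund.*

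*Proof.* Sufficiency follows from Theorem 1.1 and Proposition 1.1. If $E$ is not Asplund, it has a closed separable subspace with nonseparable dual. This subspace is weakly closed and not reflexive, so Proposition 4.1 applies.

*Example* 4.1. On a reflexive space, regarded as a dual, the Mackey topology is the norm topology. One might therefore expect the formula of [**3**] to hold for Mackey closed sets in every dual space. It fails in $L_\infty[0,1]$.

Indeed, let $\tau$ be the $L_2$-norm topology. It is coarser than the Mackey topology, because the ball of $L_2$ is weakly compact in $L_1$. The essentially bounded functions in the closed $L_2$-span of the Rademacher functions form a $\tau$-closed subspace isometric to $\ell_1$. Its ball contains an orthonormal sequence and so is not $\tau$-compact. Now apply Proposition 4.1.

*Example* 4.2. Separability cannot simply be omitted from Theorem 4.1, even if "$E^*$ is separable" is read as "$E$ is Asplund". Let $E$ be the space of bounded, countably supported functions on an uncountable set, with the supremum norm. Let $\tau$ be pointwise convergence. Then $E$ is not Asplund and $B$ is not $\tau$-compact, but 3) holds.

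By Ekeland's principle it suffices to prove Lemma 2 for $g=k\|\cdot-a\|$. Its proof uses compactness in two places. Minimizers still exist, because balls are sequentially $\tau$-compact. The finite subcover in Lemma 1 also still exists for such $g$. Otherwise, for each nonempty finite set $A$ of coordinates there would be $y_A\in K$ with

$$f(y_A)+k\max_A|y_A-a|\le\mu-\eta/2 .$$

Choose inductively increasing finite sets $A_n$ whose union contains the supports of $a$ and of every $y_{A_n}$. A subsequence of $(y_{A_n})$ converges pointwise to some $y\in K$. Then $f(y)+k\|y-a\|\le\mu-\eta/2$, contrary to the definition of $\mu$.

**5. Exact and approximate subgradients.** For the weak topology, the failure of 3) in Theorem 4.2 is a failure of exactness only. In this section $E$ is an arbitrary Banach space. We produce $\epsilon$-subgradients from Ekeland's principle, as Ekeland and Lebourg did [**7**], but weak semicontinuity takes the place of their smooth bump function.

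LEMMA 5. *Let $f$ be weakly lsc and finite at $x$, and let $\|v\|=1$ or $v=0$. Suppose that $t\mapsto f(x+tv)$ has derivative $\alpha$ at $0$. Then for each $\epsilon>0$ there are $y\in x+\epsilon B$ and $p\in\partial_\epsilon f(y)$ with $|p(v)-\alpha|\le\epsilon$.*

*Proof.* Choose $v^*\in E^*$ with $v^*(v)=\|v^*\|=\|v\|$, and put $Qh:=h-v^*(h)v$. Take $r\in(0,\epsilon)$ such that $f$ is bounded below on $x+rB$ and

$$f(x+tv)\ge f(x)+\alpha t-\epsilon|t|\qquad(|t|\le r).$$

Let $0<\eta<\epsilon r/2$. The set

$$U:=\{h\mid f(x+h)>f(x)+\alpha v^*(h)-\epsilon|v^*(h)|-\eta\}$$

is weakly open and contains the compact segment $[-r,r]v$. So there are $q_1,\dots,q_k\in E^*$ such that $h\in U$ whenever $\|h\|\le r$ and $\sum_iq_i(Qh)^2<1$. Put

$$\varphi(x+h):=-\alpha v^*(h)+\big(\epsilon^2v^*(h)^2+\eta^2\big)^{1/2}+R\sum_{i=1}^kq_i(Qh)^2 .$$

For large $R$ we have $f+\varphi\ge f(x)-\eta$ on $x+rB$, while $(f+\varphi)(x)=f(x)+\eta$. Ekeland's principle gives a point $y$ with $\|y-x\|\le2\eta/\epsilon<r$ which minimizes $f+\varphi+\epsilon\|\cdot-y\|$ on this ball. Then $p:=-\varphi'(y)$ lies in $\partial_\epsilon f(y)$. Since $Qv=0$, we have $|p(v)-\alpha|\le\epsilon$.

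For Lipschitz $f$, let

$$f^\circ(x;v):=\limsup_{y\to x,\ t\downarrow0}t^{-1}\big(f(y+tv)-f(y)\big)$$

be the Clarke derivative [**5**].

THEOREM 5.1. *Let $f$ be a proper weakly lsc function on a Banach space. For every $\epsilon>0$, the set where $\partial_\epsilon f$ is nonempty is norm dense in the domain of $f$. If $f$ is also Lipschitz, then for all $x$ and $v$,*

$$f^\circ(x;v)=\inf_{\epsilon>0}\ \sup\{p(v)\mid p\in\partial_\epsilon f(y),\ \|y-x\|\le\epsilon\}. \tag{5.1}$$

*Proof.* The first assertion is Lemma 5 with $v=0$. For (5.1) we may assume $\|v\|=1$. If $p\in\partial_\epsilon f(y)$, then $p(v)\le f^\circ(y;v)+\epsilon$. As $f^\circ(\cdot\,;v)$ is upper semicontinuous, the right side of (5.1) is at most the left.

Conversely, let $\beta<f^\circ(x;v)$. Arbitrarily near $x$ there are segments in direction $v$ on which the mean slope of $f$ exceeds $\beta$. By Lebesgue's theorem, each contains a point where the derivative along $v$ exists and exceeds $\beta$. Applying Lemma 5 at these points shows that the right side is at least $\beta$.

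The next example shows that exact subgradients cannot be used in (5.1).

*Example* 5.1. Write the elements of $\ell_1$ as $x=(a_{n,k},c_{n,k})_{n,k\ge1}$, with corresponding unit vectors $u_{n,k}$ and $v_{n,k}$. Put

$$g_n(x):=\sum_k\big(c_{n,k}-2^{-n}|a_{n,k}|\big)^+-\sum_kc_{n,k},$$

$$f(x):=\sum_n\max\big\{-n2^{-n},\ \min\{g_n(x),1/n\}\big\}.$$

Each $g_n$ is weakly lsc, vanishes at $0$, is $1$-Lipschitz in its own block of coordinates, and satisfies $g_n(x)\ge-2^{-n}\|x\|$. So $f$ is $1$-Lipschitz. It is weakly lsc because its terms have summable lower bounds.

Suppose $p\in\partial f(x)$. Since $\sum_n|g_n(x)|<\infty$, infinitely many $n>\|x\|$ satisfy $|g_n(x)|<1/(2n)$. For such $n$, the $n$th term of $f$ equals $g_n$ near $x$. Choose signs with $p(\pm u_{n,k})\ge0$. For small $t>0$,

$$f\big(x+t(\pm2^nu_{n,k}+v_{n,k})\big)-f(x)\to-t\quad\text{as }k\to\infty .$$

The subgradient inequality, with $t\downarrow0$, therefore gives $\limsup_kp(v_{n,k})\le-1$.

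Now take $h:=-(4/n)v_{n,k}$ with $k$ large. Then $p(h)\ge3/n$, whereas $f(x+h)-f(x)\le3/(2n)$. Thus

$$f(x+h)-f(x)-p(h)\le-\tfrac38\|h\|.$$

As $n$ may be arbitrarily large, this is a contradiction.

Hence $f$ has no Fréchet subgradient. Since $f$ is Lipschitz, its epigraph is a nonempty, proper, weakly closed subset of $\ell_1\times\mathbf R$ with no nonzero Fréchet normal at any point.
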